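\documentclass[10pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\I}{I}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}

\title{The Assumptions of Bayes' Theorem for\\ Arbitrary Observation Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We extend Kujala's equivalent conditions for Bayes' formula from a
  pair of random variables to a random object $X$, such as a random
  measure, that is spread over an arbitrary measurable space $T$.  Let
  $X_B$ be the part of $X$ in a measurable window $B\subset T$, and let
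  $P$ and $P_B$ be the laws of $X$ and $X_B$.  Assume that events seen
  in a window can be approximated from windows close to it in some
  finite measure on $T$.  Then the following are equivalent:
  \begin{enumerate}
  \item $X$ has a density w.r.t.\ a countable mixture of laws under
    which disjoint windows are independent,
  \item $P\ll P_B\times P_{B^c}$ for every $B$,
  \item Bayes' formula yields the posterior of $X_B$ given $X_{B^c}$
    for every $B$,
  \item the absolute continuity in 2 is uniform in $B$.
  \end{enumerate}
  For continuous semimartingales, and for simple point processes without
  fixed atoms, the assumption always holds, and the laws in 1 can be
  taken Gaussian and Poisson, respectively.  A quantitative form needs
  no such assumption: if $P\le M\,P_B\times P_{B^c}$ up to mass $b$ for
  every $B$, then up to mass $2b+\delta$, $P$ lies below a sum of
  $\lceil M^{10}(5/\delta)^{56}\rceil$ laws as in 1.  The factor $2$ is
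  optimal.  Finally, a density w.r.t.\ a countable product of
  probability measures guarantees a density w.r.t.\ the product of the
  marginals if it lies in $L\log L/\log\log L$, and no weaker moment
  condition suffices.
  \bigskip

  \noindent
  \textbf{MSC2020 subject classifications:} 60A10; 60G30; 60G57.
\end{abstract}

\section{Preliminaries}

Let $(T,\mathcal{T})$ be a measurable space.  Its measurable sets are
called \emph{windows}, and a \emph{partition} is a partition of $T$ into
finitely many windows, called its \emph{cells}.

\begin{definition}
  A \emph{configuration space} over $T$ is a measurable space
  $(\mathsf{X},\mathcal{X})$ with sub-$\sigma$-algebras $\mathcal{X}_B$,
  $B\in\mathcal{T}$, such that
  \begin{enumerate}
  \item $\mathcal{X}_\emptyset$ is trivial, $\mathcal{X}_T=\mathcal{X}$,
    and $\mathcal{X}_{A\cup B}=\sigma(\mathcal{X}_A\cup\mathcal{X}_B)$,
  \item for every window $B$ and all $x,y\in\mathsf{X}$, some
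    $z\in\mathsf{X}$ lies in the same sets of $\mathcal{X}_B$ as $x$ and
    in the same sets of $\mathcal{X}_{B^c}$ as $y$.
  \end{enumerate}
\end{definition}

Given a partition $\pi=\{C_1,\dots,C_n\}$, repeated use of the second
axiom gives a map $\mathsf{X}^n\to\mathsf{X}$ whose value agrees with its
$k$th argument on $\mathcal{X}_{C_k}$.  Taking preimages under this map
and under the diagonal map gives mutually inverse isomorphisms between
$\mathcal{X}$ and $\mathcal{X}_{C_1}\otimes\dots\otimes\mathcal{X}_{C_n}$,
as one checks on generators.  We identify these two $\sigma$-algebras.

The restriction of a measure $Q$ to $\mathcal{X}_B$ is written $Q_B$.  A
\emph{product measure} is a probability measure $Q$ on $\mathcal{X}$ with
$Q=Q_B\times Q_{B^c}$ for every window $B$.  Throughout, $X$ is a random
variable with values in a configuration space, $P$ is its distribution,
and $X_B$ is $X$ regarded as a random variable in
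$(\mathsf{X},\mathcal{X}_B)$.  We put
\[
P^B:=P_B\times P_{B^c},\qquad P^\pi:=P_{C_1}\times\dots\times P_{C_n}.
\]
A measure is \emph{subordinate} if it is absolutely continuous w.r.t.\
$\sum_n2^{-n}P^{\pi_n}$ for some sequence of partitions $\pi_n$.

\begin{definition}
  $X$ is \emph{controlled} if there is a finite measure $m$ on
  $\mathcal{T}$ with the following property.  For every window $B$, every
  $S\in\mathcal{X}_B$ and every $\eps>0$, there is $\delta>0$ such that
  $m(B\sd B')<\delta$ implies $P(S\sd S')<\eps$ for some
  $S'\in\mathcal{X}_{B'}$.
\end{definition}

For a fixed $B$, the sets $S$ that can be so approximated form a
$\sigma$-algebra, so it is enough to test generators.  This gives three
basic cases.
\begin{description}
\item[Coordinates.] $T$ is finite or countable,
  $\mathsf{X}=\prod_t\mathsf{X}_t$ is a product of arbitrary measurable
  spaces, and $\mathcal{X}_B$ is generated by the coordinates in $B$.
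  Every $X$ is controlled, by any finite $m$ that charges all points.
\item[Random measures.] $\mathsf{X}$ consists of the finitely additive
  functions $x:\mathcal{T}\to\mathbb{R}$, and $\mathcal{X}_B$ is
  generated by the values $x(A)$, $A\subset B$.  Any family of random
  variables $X(A)$ that is a.s.\ additive on each disjoint pair has a
  modification in $\mathsf{X}$, obtained by choosing representatives
  linearly with a Hamel basis.  It is controlled if $X(A)\to0$ in
  probability as $m(A)\to0$.
\item[Simple point processes.] $\mathsf{X}$ consists of the locally
  finite subsets of $T=\mathbb{R}^d$, and $\mathcal{X}_B$ is generated by
  the numbers $x(A)$ of points in Borel sets $A\subset B$.  Every $X$ is
  controlled, by $m(A)=\sum_n2^{-n}\E[X(A\cap K_n)/(1+X(K_n))]$ with
  $K_n=[-n,n]^d$.
\end{description}

Conditional distributions are understood to be probability kernels, and
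conditional densities to be jointly measurable.  We write $H$, $\I$ and
$D$ for entropy, mutual information and relative entropy.  For finite
measures, $\|R\|$ is the total mass, $a(R,Q):=\int\sqrt{dR\,dQ}$ is the
Hellinger affinity, and
\[
\Delta(R,Q):=\|(R-Q)^+\|=\sup_S\,[R(S)-Q(S)]
\]
is the mass that has to be removed from $R$ to bring it below $Q$.  For
$M\ge1$ and integers $N\ge1$, define
\begin{align*}
  \beta_B(M)&:=\Delta(P,MP^B),\qquad\beta(M):=\sup_B\beta_B(M),\\
  \rho(N)&:=\inf\{\,\Delta(P,Q_1+\dots+Q_n):0\le n\le N,\
  Q_j\text{ product measures}\,\}.
\end{align*}
Thus $\beta_B(M)\to0$ as $M\to\infty$ exactly when $P\ll P^B$.  In that
case $i_B:=\log(dP/dP^B)$ is finite $P$-a.s., and for $\eta>0$,
\begin{equation}\label{eq:tail}
  \beta_B(M)\le P(i_B>\log M),\qquad
  P\bigl(i_B>\log(M/\eta)\bigr)\le\beta_B(M)+\eta,
\end{equation}
the latter because the event in question has $P^B$-measure at most
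$\eta/M$.  Lastly, let $B_\pi$ be the random window that includes each
cell of $\pi$ independently with probability $1/2$, and put
\[
\bar\beta(M):=\sup_{\pi_0}\ \inf_{\pi\text{ refines }\pi_0}
\E\,\beta_{B_\pi}(M)\le\beta(M).
\]

\section{Regularity conditions for observation through windows}

\citet[Theorem~1]{kujala2011} showed that two random variables with
values in arbitrary measurable spaces have a joint density exactly when
their joint law is absolutely continuous w.r.t.\ the product of their
marginals, and gave three equivalent conditions on the conditional
distribution.  Conditions 1--5 below are his conditions when $T$ has two
points, with the reference measure in condition~1 normalized.

\begin{theorem}\label{main}
  Suppose that $X$ is controlled.  The following are equivalent:
  \begin{enumerate}
  \item $X$ has a density w.r.t.\ a countable mixture $\sum_jw_jQ_j$ of
    product measures,
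  \item $P\ll P_B\times P_{B^c}$ for every window $B$,
  \item for every $B$, some $\sigma$-finite measure admits a conditional
    density of $X_B$ given $X_{B^c}$,
  \item for every $B$, there is a conditional distribution of $X_B$ given
    $X_{B^c}$ all of whose values $P_{X_B\mid y}$ are dominated by $P_B$,
  \item for every $B$, there is such a conditional distribution whose
    values are all dominated by a measure $\mu$ w.r.t.\ which $X_B$ has a
    density,
  \item $\beta(M)\to0$ as $M\to\infty$, that is, condition 2 holds
    uniformly in $B$,
  \item $\bar\beta(M)\to0$ as $M\to\infty$.
  \end{enumerate}
  Furthermore, the measures $Q_j$ in condition 1 can be chosen
  subordinate.
\end{theorem}

For finite $T$, a mixture of product measures is dominated by the product
of its marginals, so that one $Q_j$ is enough.  Our main interest is in
an atomless $m$.  There are then no coordinates and no product of
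one-dimensional marginals, and the reference measures have to be
constructed.  They come from the next theorem, which also applies when
the conditions hold only approximately.

\begin{theorem}\label{quant}
  For every $X$, controlled or not, and all $M\ge1$ and $N\ge1$,
  \begin{align}
    \beta(M)&\le\rho(N)+2N/\sqrt M,\label{eq:easy}\\
    \rho(N)&\le2\bar\beta(M)+5\,(M^{10}/N)^{1/56}.\label{eq:hard}
  \end{align}
  Inequality \eqref{eq:hard} remains true if only subordinate product
  measures are admitted in the definition of $\rho$.
\end{theorem}

Neither bound depends on $T$ or on the configuration space.  In
particular, for $n$ random variables they do not depend on $n$, whereas
the $n$-variable result of \citet[Theorem~3]{kujala2011} is qualitative.

The closest earlier results known to us concern continuous tensor
products.  If $P$ is \emph{equivalent} to $P^B$ for every $B$, as in the
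measure type factorizations of \citet{tv1998}, then $L^2(P)$ splits along
every window and carries a Boolean algebra of type I factors.  If this
algebra is complete and $L^2(P)$ is separable, its factorizable vectors
are total, by \citet{aw1966} in the atomic case and \citet{vidmar2023} in
general.  Their squared moduli then yield condition~1.  The parallel
question of \citet{feldman1971}, on the structure of a $P$ that is itself
a product measure, was answered by \citet{tsirelson2014}.  Bayes' formula
gives absolute continuity in one direction only, and equivalence can fail
(Example~\ref{ex:drift}).  Our proofs do not use these theorems, need no
separability, and give rates.

For finitely many variables, \citet{austin2020} represents laws of small
dual total correlation as mixtures of laws that are close to products in
a transportation metric.  Such closeness does not imply domination.
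Averages over random bipartitions, and the threshold $1/2$ behind the
factor $2$ in \eqref{eq:hard}, also occur in the product test for quantum
states \citep{hm2013,bjw2026}.

The first example shows that condition~1 needs a mixture, and that
condition~2 cannot be checked on finite unions of intervals alone.
Stationary Gaussian noises with a related property were constructed by
\citet{tsirelson2000}.

\begin{example}\label{ex:drift}
  Let $T=[0,1]$, $Y_t=W_t+Z\sqrt t$ and $X(A)=\int1_A\,dY$, where $W$ is
  a Brownian motion and $Z$ is a real random variable independent of it.
  For $D_k=(2^{-k-1},2^{-k}]$, the variables $2^{(k+1)/2}X(D_k)$ are,
  given $Z$, independent with law $N((\sqrt2-1)Z,1)$.  Hence every window
  that contains infinitely many $D_k$ determines $Z$.

  If $B$ is a finite union of intervals, we may assume by symmetry that
  $B^c$ contains some $(0,\eps)$.  By the Cameron--Martin theorem, $P$ is
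  then dominated by the product of white noise on $B$ and $P_{B^c}$, so
  that $P\ll P^B$ whatever the law of $Z$.  However, for
  $B=\bigcup_kD_{2k}$ we have $Z=\phi(X_B)=\psi(X_{B^c})$ a.s.  If $Z$
  has no atoms, then $P^B(\phi=\psi)=0$, and condition~2 fails.

  If $Z$ is discrete and nonconstant, condition~1 holds, although
  $P^B(\phi\ne\psi)>0$ and so $P^B\not\ll P$.  No single product measure
  $Q$ dominates $P$.  Indeed, write $Z=\phi_n(X_{B_n})$ with disjoint
  windows $B_1,B_2,\dots$.  For each atom $z$ of $Z$, $P\ll Q$ would give
  $\prod_nQ(\phi_n=z)>0$.  Hence $Q(\phi_n=z)\to1$, which is impossible
  for two values of $z$.
\end{example}

\begin{example}
  The factor $2$ in \eqref{eq:hard} cannot be lowered, even with $\beta$
  in place of $\bar\beta$ and with any remainder that vanishes as
  $N\to\infty$ for fixed $M$.  Take $n$ variables uniform on $[0,1]$, of
  which a uniformly chosen pair coincide and which are otherwise
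  independent.  Given a product measure $Q$, the event that two
  coordinates share a value that is not an atom of any factor of $Q$ is
  $Q$-null and has $P$-probability one.  Thus $\rho(N)=1$ for all $N$.
  The components of $P$ whose pair is not separated by $B$ are dominated
  by $P^B$, so
  \[
  \lim_{M\to\infty}\beta(M)\le\max_B|B|(n-|B|)\Big/\binom n2
  \le\frac{n}{2(n-1)},
  \]
  and the right side tends to $1/2$.

  The number $N$ must also grow as a power of $M$.  For two equal
  variables uniform on $M$ points we have $\beta(M)=0$, while any product
  $q\times q'$ covers mass at most
  $\sum_x\min\{1/M,q(x)q'(x)\}\le M^{-1/2}$.  Hence
  $\rho(N)\ge1-N/\sqrt M$.  We do not claim that the exponents in
  \eqref{eq:hard} are optimal.
\end{example}

\subsection{Bayes' theorem}

For a given window $B$, write a configuration as $(u,y)$, where $u$ is
the unknown part in $B$ and $y$ is the observed part in $B^c$.  By
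Theorem~\ref{main}, if Bayes' formula works for each window separately,
then one density serves for all windows.

\begin{theorem}\label{bayes}
  Suppose that $X$ is controlled.  The following are equivalent:
  \begin{enumerate}
  \item[(a)] The conditions of Theorem~\ref{main} hold.
  \item[(b)] For every $B$ there is a conditional density
    $p_B(y\mid u)$ of $X_{B^c}$ given $X_B$, w.r.t.\ some measure, such
    that
    \[
    P_{X_B\mid y}(S)=\frac{\int_Sp_B(y\mid u)\,dP_B(u)}
    {\int p_B(y\mid u)\,dP_B(u)}
    \]
    is defined for $P_{B^c}$-a.e.\ $y$ and gives a conditional
    distribution of $X_B$ given $X_{B^c}$.
  \end{enumerate}
  In this case, let $p$ be the density of $X$ w.r.t.\ the mixture
  $\Lambda=\sum_jw_jQ_j$ of condition~1.  Then for every $B$ a
  conditional distribution is given, for $P_{B^c}$-a.e.\ $y$, by
  \begin{equation}\label{eq:post}
    P_{X_B\mid y}(S)=\frac{\sum_jw_j(y)\int_Sp(u,y)\,d(Q_j)_B(u)}
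    {\sum_jw_j(y)\int p(u,y)\,d(Q_j)_B(u)},\qquad
    w_j(y):=w_j\frac{d(Q_j)_{B^c}}{d\Lambda_{B^c}}(y).
  \end{equation}
\end{theorem}

\subsection{Semimartingales and point processes}

Subordinate measures inherit local properties of $P$, and this identifies
the reference measures in two standard observation models.  Likelihoods
for these models are customarily written relative to a Gaussian or a
Poisson process.  Up to countable mixing, such a representation is
necessary if Bayes' formula is to hold for every window.

\begin{theorem}\label{models}
  Let the windows be the Borel sets.
  \begin{enumerate}
  \item[(a)] Let $Y$ be a continuous real semimartingale on $[0,1]$ with
    $Y_0=0$, and let $X(A)=\int1_A\,dY$.  Then $X$ is controlled.  It
    satisfies the conditions of Theorem~\ref{main} if and only if the law
    of $Y$ is absolutely continuous w.r.t.\ a countable mixture of laws
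    of processes $h_j(t)+W_{v_j(t)}$.  Here $W$ is a Brownian motion, and
    $h_j,v_j$ are deterministic continuous functions vanishing at $0$,
    with $h_j$ of bounded variation and $v_j$ nondecreasing.
  \item[(b)] Let $X$ be a simple point process on $\mathbb{R}^d$ with
    $X(\{t\})=0$ a.s.\ for each $t$.  It satisfies the conditions of
    Theorem~\ref{main} if and only if its law is absolutely continuous
    w.r.t.\ a countable mixture of laws of Poisson processes with
    atomless, locally finite intensity measures.
  \end{enumerate}
\end{theorem}

If $\langle Y\rangle_t=t$ in (a), only the terms with $v_j(t)=t$ are
needed, so the reference measure is a countable mixture of translates of
Wiener measure.

\subsection{Proofs}

Theorems~\ref{main} and~\ref{quant} both rest on the fact that $i_B$ is
nearly subadditive under symmetric differences.  This is a pointwise form
of the submodularity of entropy.

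\begin{lemma}\label{subadd}
  Suppose that $P\ll P^\pi$ and that $A,B$ are unions of cells of $\pi$.
  Then
  \[
  \int\exp\bigl((i_{A\sd B}-i_A-i_B)/4\bigr)\,dP\le1.
  \]
\end{lemma}
\begin{proof}
  For a union of cells $U$, let $p_U$ be the density of $P_U$ w.r.t.\
  $(P^\pi)_U$.  It is positive and finite $P$-a.s.  Hence $P\ll P^U$ and
  $e^{i_U}=p_T/(p_Up_{U^c})$.  Denote unions by juxtaposition.  For
  disjoint $U,V,W$, Tonelli's theorem gives
  \[
  \int\frac{p_{UV}\,p_{UW}}{p_U\,p_{UVW}}\,dP
  \le\int_{\{p_U>0\}}\frac{p_{UV}\,p_{UW}}{p_U}\,dP^\pi=1.
  \]
  Number the sets $A\cap B$, $A\setminus B$, $B\setminus A$,
  $(A\cup B)^c$ as $1,2,3,4$.  Then
  \[
  e^{i_{A\sd B}-i_A-i_B}
  =\frac{p_{12}p_{13}}{p_1p_{123}}\cdot
  \frac{p_{24}p_{34}}{p_4p_{234}}\cdot
  \frac{p_{123}p_{234}}{p_{23}p_{1234}}\cdot
  \frac{p_1p_4}{p_{14}}.
  \]
  Each factor has the form just considered, the last with $U=\emptyset$.
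  H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We use Theorem~\ref{quant}, which is proved independently below.
\begin{description}
\item[2 $\Leftrightarrow$ 3 $\Leftrightarrow$ 4 $\Leftrightarrow$ 5:]
  For each fixed $B$ this is Kujala's theorem, whose short proof we
  recall.  Under 2, the density $dP/dP^B(u,y)$, replaced by $1$ for the
  null set of $y$ at which its integral is not $1$, is a conditional
  density w.r.t.\ $P_B$.  This gives 3 and 4.  Condition 3 implies 5 by
  Tonelli's theorem, and 4 implies 5 with $\mu=P_B$.  Assume 5, let $f$
  be the density of $X_B$, and let $P^B(S)=0$.  For $P_{B^c}$-a.e.\ $y$
  the section $S_y$ is $P_B$-null.  Hence $S_y\cap\{f>0\}$ is null for
  $\mu$ and for $P_{X_B\mid y}$.  Since $P_B(f=0)=0$, we get $P(S)=0$.

\item[1 $\Rightarrow$ 6:] By dominated convergence,
  $\Delta(P,n(Q_1+\dots+Q_n))\to0$.  Thus $\rho(n^2)\to0$, and
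  \eqref{eq:easy} gives $\beta(M)\to0$.

\item[6 $\Rightarrow$ 2 and 6 $\Rightarrow$ 7:] Both $\beta_B$ and
  $\bar\beta$ are bounded by $\beta$.

\item[7 $\Rightarrow$ 1:] By \eqref{eq:hard}, for each $n$ there is a
  finite sum $\Sigma_n$ of subordinate product measures with
  $\Delta(P,\Sigma_n)<1/n$.  A set that is null for all the measures in
  these sums is $P$-null, so any mixture of them with positive weights
  dominates $P$.

\item[2 $\Rightarrow$ 6:] Only this step uses the measure $m$.  It is an
  analogue of the boundedness of $L^0$-valued measures
  \citep{talagrand1981,kpr1982}, and sparse random sets play a similar
  role in \citet{tsirelson2014}.

  For windows $C\subset C'$, restricting $P\ll P^C$ to
  $\mathcal{X}_{C'}$ gives $P_{C'}\ll P_C\times P_{C'\setminus C}$.  By
  induction, $P\ll P^\pi$ for every partition $\pi$.  Lemma~\ref{subadd}
  therefore gives, for all windows $A,B$ and all $t>0$,
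  \begin{equation}\label{eq:sub}
    P(i_{A\sd B}>i_A+i_B+t)\le e^{-t/4}.
  \end{equation}

  \emph{Small windows.}  The pseudometric $m(A\sd B)$ on $\mathcal{T}$ is
  complete, and we claim that $B\mapsto\beta_B(M)$ is lower
  semicontinuous.  Indeed, $\beta_B(M)$ is the supremum of
  \[
  P\Bigl(\bigcup_l(S_l\cap F_l)\Bigr)
  -M\,(P\times P)\Bigl(\bigcup_l(S_l\times F_l)\Bigr)
  \]
  over finite families $S_l\in\mathcal{X}_B$, $F_l\in\mathcal{X}_{B^c}$.
  Since $X$ is controlled, for $B'$ close to $B$ we can replace a given
  family by sets in $\mathcal{X}_{B'}$ and $\mathcal{X}_{B'^c}$ with an
  arbitrarily small change in this expression.

  Let $0<\eta<1$.  The closed sets $\{B:\beta_B(M)\le\eta\}$,
  $M=1,2,\dots$, cover $\mathcal{T}$.  By Baire's theorem one of them
  contains a ball, say of center $B_0$ and radius $\delta$.  If
  $m(A)<\delta$, then $B_0$ and $B_0\sd A$ both lie in this ball, and
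  \eqref{eq:tail} and \eqref{eq:sub} give
  \begin{equation}\label{eq:small}
    P(i_A>L_0)\le5\eta,\qquad L_0:=2\log(M/\eta)+4\log(1/\eta).
  \end{equation}

  \emph{All windows.}  Suppose that condition 6 fails.  By
  \eqref{eq:tail}, there is $\eps>0$ such that
  $\sup_BP(i_B>L)>2\eps$ for every $L$.  Take $\delta$ and $L_0$ as above
  for $\eta=\eps/20$.  Choose in turn $s\in(0,1/2]$, a positive integer
  $k$, and $t>0$ so that, with $d:=2^k$,
  \[
  s\,m(T)\le\eps\delta/4,\qquad(1-s)^{\eps k}\le1/4,\qquad
  4^de^{-t/4}\le\eps/8,
  \]
  and put $c:=d(L_0+t)$.  Starting from $\mathcal{W}_0=\{\emptyset,T\}$,
  choose for $j=1,\dots,k$ first a number $L_j$ and then a window $B_j$
  with
  \[
  P\Bigl(\max_{A\in\mathcal{W}_{j-1}}i_A>L_j\Bigr)\le\frac{\eps}{8k},
  \qquad P(i_{B_j}>L_j+c+t)>2\eps,
  \]
  and let $\mathcal{W}_j$ be the algebra generated by $B_1,\dots,B_j$.
  Under $\sd$, the algebra $\mathcal{W}_k$ is a vector space over
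  $\mathbb{F}_2$ of dimension at most $d$, with its atoms as a basis.

  Let $J(x):=\{j:i_{B_j}(x)>L_j+c+t\}$.  Since $|J|\le k$ and $|J|$ has
  mean above $2\eps k$, we have $P(|J|\ge\eps k)\ge\eps$.  Let $G$ be the
  event that $|J|\ge\eps k$, that $i_A\le L_j$ for all $j$ and all
  $A\in\mathcal{W}_{j-1}$, and that $i_{A\sd B}\le i_A+i_B+t$ for all
  $A,B\in\mathcal{W}_k$.  A union bound using \eqref{eq:sub} gives
  $P(G)\ge3\eps/4$.

  Fix $x\in G$, and let $V(x)$ be the linear span of
  $\{A\in\mathcal{W}_k:i_A(x)\le L_0\}$.  Each $A\in V(x)$ is a sum of at
  most $d$ of these generators, so $i_A(x)\le c$.  Consequently
  $i_A(x)\le L_j+c+t$ on $V(x)+\mathcal{W}_{j-1}$, and $B_j$ lies outside
  this subspace when $j\in J(x)$.  The windows $B_j$, $j\in J(x)$, are
  thus linearly independent modulo $V(x)$, and $V(x)$ has codimension
  $r\ge\eps k$.

  Now let $A$ be a random window that includes each atom of
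  $\mathcal{W}_k$ independently with probability $s$.  On a subspace of
  codimension $r$, some $r$ coordinates are functions of the others.  As
  in \citet{odlyzko1988}, conditioning on the others shows that
  $A\in V(x)$ has probability at most $(1-s)^r\le1/4$.  Hence
  \[
  \E\,P(i_A>L_0)\ge\tfrac34P(G)\ge\tfrac9{16}\eps.
  \]
  On the other hand, $m(A)\ge\delta$ has probability at most $\eps/4$ by
  Markov's inequality, so \eqref{eq:small} bounds the left side by
  $\eps/2$.  This is a contradiction.\qedhere
\end{description}
\end{proof}

For Theorem~\ref{quant} we find product measures one at a time.  In the
next two lemmas, $T=\{1,\dots,n\}$ and $\mathsf{X}$ is a product of
finite sets.

\begin{lemma}\label{entropy}
  Let $K:=2^{-n}\sum_B\I(X_B;X_{B^c})$.  There is a product measure $Q$
  with $a(P,Q)^2\ge e^{-5K}$.
\end{lemma}
\begin{proof}
  Put
  \[
  \Sigma_B:=\sum_{k\in B}H(X_k\mid X_{B^c})+\sum_{k\notin B}H(X_k\mid X_B).
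  \]
  Let $J_k$ be the set of indices $j<k$ on the same side of the split
  $(B,B^c)$ as $k$, and $J_k'$ the set of those on the other side.  Then
  \[
  H(X_B)+H(X_{B^c})=\sum_kH(X_k\mid X_{J_k}),\qquad
  \Sigma_B\le\sum_kH(X_k\mid X_{J_k'}).
  \]
  For a uniformly random $B$, both $J_k$ and $J_k'$ are uniformly random
  subsets of $\{1,\dots,k-1\}$.  The average of $\Sigma_B$ is therefore
  at most $H(X)+K$.  We may thus fix $B$ so that, with $U=X_B$ and
  $V=X_{B^c}$,
  \[
  \Sigma_B-H(X)+4\I(U;V)\le5K.
  \]

  Given $X$, draw $V'$ from $P_{V\mid U}$ and, independently, $U'$ from
  $P_{U\mid V}$.  Both $(U,V')$ and $(U',V)$ have law $P$.  The pair
  $Z=(U',V')$ satisfies
  \[
  \I(X;Z)\le H(U)+H(V)-H(U\mid V)-H(V\mid U)=2\I(U;V).
  \]
  For $z=(u',v')$, let $R_z$ be the law of $X$ given $Z=z$.  Let $Q_z$ be
  the product measure whose $k$th factor is $P_{X_k\mid V=v'}$ for
  $k\in B$ and $P_{X_k\mid U=u'}$ for $k\notin B$.  Then
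  $\E[-\log Q_Z(X)]=\Sigma_B$, and so
  \[
  \E\bigl[D(R_Z\|P)+D(R_Z\|Q_Z)\bigr]=2\I(X;Z)+\Sigma_B-H(X)\le5K.
  \]
  By Jensen's inequality,
  $-2\log a(P,Q_z)\le D(R_z\|P)+D(R_z\|Q_z)$.  Some $Q_z$ therefore has
  the required affinity.
\end{proof}

A bound on $\beta_B(M)$ does not bound mutual information.
Lemma~\ref{subadd} lets us pass to a part of $P$ on which it does.

\begin{lemma}\label{finite}
  Let $M\ge1$, $\eta>0$ and $b:=2^{-n}\sum_B\beta_B(M)$.  If $R\le P$ is
  a measure with $\|R\|\ge2b+4\eta$, then some product measure $Q$
  satisfies $a(R,Q)\ge\eta^{28}M^{-5}$.
\end{lemma}
\begin{proof}
  On finite sets, $P$ is dominated by the product of its marginals, so
  Lemma~\ref{subadd} applies.  Put $L:=\log(M/\eta)$, and for $x$ in the
  support of $P$ let $g(x)$ be the fraction of windows $B$ with
  $i_B(x)>L$.  By \eqref{eq:tail}, $\int g\,dP\le b+\eta$.  The set
  $G:=\{g\le(1-\eta)/2\}$ thus satisfies $(1-\eta)P(G^c)\le2b+2\eta$, and
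  hence $P(G^c)\le2b+3\eta$ and $R(G)\ge\eta$.  For the probability
  measure $R':=1_GR/R(G)$ we get
  \[
  \eta R'\le1_GR\le1_GP.
  \]

  Fix a window $A$.  For each $x\in G$, a fraction at least $\eta$ of the
  windows $B$ satisfy both $i_B(x)\le L$ and $i_{A\sd B}(x)\le L$.
  Applying Lemma~\ref{subadd} to the pair $B$, $A\sd B$ and averaging
  over $B$, we obtain $\eta e^{-L/2}\int_Ge^{i_A/4}\,dP\le1$.  It follows
  that $\int e^{i_A/4}\,dR'\le\eta^{-2}e^{L/2}$, and by Jensen's
  inequality, $\int i_A\,dR'\le2L+8\log(1/\eta)$.  Therefore
  \[
  D(R'\|R'_A\times R'_{A^c})\le D(R'\|P^A)=D(R'\|P)+\int i_A\,dR'
  \le2\log M+11\log(1/\eta).
  \]
  This holds for every $A$, so Lemma~\ref{entropy}, applied to $R'$,
  gives a product measure $Q$ with $a(R',Q)^2\ge\eta^{55}M^{-10}$.
  Finally, $a(R,Q)^2\ge\eta\,a(R',Q)^2$.
\end{proof}

We return to a general configuration space.  The use of weak limits of
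product vectors in the next proof goes back to \citet{aw1966}.

\begin{lemma}\label{limit}
  Let $M\ge1$ and $\eta>0$.  If $R\le P$ is a measure with
  $\|R\|>2\bar\beta(M)+4\eta$, then some subordinate product measure $Q$
  satisfies $a(R,Q)\ge\kappa:=\eta^{28}M^{-5}$.
\end{lemma}
\begin{proof}
  \emph{One partition.}  Every partition has a refinement
  $\pi=\{C_1,\dots,C_n\}$ with $\|R\|\ge2\E\,\beta_{B_\pi}(M)+4\eta$.
  Given such a $\pi$ and $\eps>0$, we find a probability measure
  $Q\ll P^\pi$ that makes the cells independent and has
  $a(R,Q)\ge\kappa-\eps$.

  Consider the algebras
  $\mathcal{A}=\mathcal{A}_1\otimes\dots\otimes\mathcal{A}_n$, where
  $\mathcal{A}_k\subset\mathcal{X}_{C_k}$ is finite.  They form a
  directed family that generates $\mathcal{X}$.  Let $a_{\mathcal{A}}$
  denote the affinity of restrictions to $\mathcal{A}$.  Restriction does
  not increase $\beta_B(M)$ for a union of cells $B$, so
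  Lemma~\ref{finite} gives a product $Q$ of probability measures on the
  $\mathcal{A}_k$ with $a_{\mathcal{A}}(R,Q)\ge\kappa$.  Conditioning
  each factor on the atoms of positive $P$-measure does not decrease the
  affinity.  We may thus write $Q=q_1\cdots q_nP^\pi$, where $q_k$ is
  $\mathcal{A}_k$-measurable and $\int q_k\,dP=1$.  This formula extends
  $Q$ to $\mathcal{X}$.

  Let $R=fP^\pi+R^s$ be the Lebesgue decomposition, and let
  $f_{\mathcal{A}}$ be the conditional expectation of $f$ given
  $\mathcal{A}$ under $P^\pi$.  By the Cauchy--Schwarz inequality,
  \[
  a_{\mathcal{A}}(fP^\pi,Q)\le a(R,Q)
  +\|f_{\mathcal{A}}-f\|_{L^1(P^\pi)}^{1/2}.
  \]
  For $F\in\mathcal{A}$ and $t>0$, put $S:=F\cap\{\max_kq_k\le t\}$.  As
  $R^s\le P$ and $P(q_k>t)\le1/t$, the same inequality gives
  \[
  a_{\mathcal{A}}(R^s,Q)\le Q(S)^{1/2}+R^s(S^c)^{1/2}
  \le\bigl(t^nP^\pi(F)\bigr)^{1/2}+\bigl(R^s(F^c)+n/t\bigr)^{1/2}.
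  \]
  The three error terms do not depend on $Q$.  Since $R^s\perp P^\pi$,
  their sum can be made smaller than $\eps$ by choosing first $t$, and
  then $F$ and $\mathcal{A}$.  As
  $a_{\mathcal{A}}(R,Q)\le a_{\mathcal{A}}(fP^\pi,Q)+a_{\mathcal{A}}(R^s,Q)$,
  we obtain $a(R,Q)\ge\kappa-\eps$.

  \emph{All partitions.}  Let $\mathcal{H}$ be the union of the real
  spaces $L^2(\lambda)$ over all finite measures $\lambda$ on
  $\mathcal{X}$, where $f\in L^2(\lambda)$ is identified with
  $f\sqrt{d\lambda/d\lambda'}\in L^2(\lambda')$ if $\lambda\ll\lambda'$.
  Every sequence in $\mathcal{H}$ lies in a single $L^2(\lambda)$, so
  $\mathcal{H}$ is a Hilbert space.  Write $\sqrt Q$ for the vector
  $1\in L^2(Q)$, so that $\langle\sqrt R,\sqrt Q\rangle=a(R,Q)$.  The set
  \[
  \mathcal{K}:=\{\sqrt Q:Q\text{ subordinate},\ \|Q\|\le1\}
  \]
  is bounded, closed and convex, and hence weakly compact.

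  Let $\mathcal{K}_B$ consist of those $\sqrt Q\in\mathcal{K}$ for which
  $Q$ is the product of a measure on $\mathcal{X}_B$ and a measure on
  $\mathcal{X}_{B^c}$.  A sequence in $\mathcal{K}_B$ can be written as
  $f_l\otimes g_l$ in a single space $L^2(\lambda\times\lambda')$, with
  $f_l,g_l\ge0$ of norm at most $1$.  Along a subsequence, $f_l\to f$ and
  $g_l\to g$ weakly, and then $f_l\otimes g_l\to f\otimes g$ weakly.  The
  limit lies in $\mathcal{K}_B$.  By the Eberlein--\v Smulian theorem,
  $\mathcal{K}_B$ is weakly compact.

  By the first part of the proof, the weakly compact sets
  \[
  \{\,\xi\in\mathcal{K}_B:\langle\sqrt R,\xi\rangle\ge\kappa-\eps\,\},
  \qquad B\in\mathcal{T},\ \eps>0,
  \]
  have the finite intersection property.  Let $\sqrt Q$ lie in all of
  them.  Then $a(R,Q)\ge\kappa$ and $0<\|Q\|\le1$, and $Q/\|Q\|$ is the
  required product measure.
\end{proof}

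\begin{proof}[Proof of Theorem~\ref{quant}]
  \textbf{Inequality \eqref{eq:easy}.}  Let $Q_1,\dots,Q_n$, $n\le N$, be
  product measures, and write $P\wedge\sum_jQ_j=\sum_jR_j$ with
  $R_j\le Q_j$.  Fix $B$ and put $\eta:=M^{-1/2}$.  A Hahn decomposition
  gives $G_j\in\mathcal{X}_B$ such that $(R_j)_B\ge\eta(Q_j)_B$ on $G_j$
  and $R_j(G_j^c)\le\eta$.  Define $G_j'\in\mathcal{X}_{B^c}$ likewise.
  On $G_j\cap G_j'$ we have $R_j\le Q_j\le M(R_j)_B\times(R_j)_{B^c}$.
  Moreover, $\sum_j(R_j)_B\times(R_j)_{B^c}\le P^B$.  Hence, for every
  $S\in\mathcal{X}$,
  \[
  P(S)\le\Delta\Bigl(P,\sum_jQ_j\Bigr)+\sum_jR_j(S)
  \le\Delta\Bigl(P,\sum_jQ_j\Bigr)+2N\eta+MP^B(S).
  \]

  \textbf{Inequality \eqref{eq:hard}.}  Put $\eta:=(2M^{10}/N)^{1/56}$,
  so that $\kappa^2=2/N$ in Lemma~\ref{limit}.  Start with $R_0:=P$.  As
  long as $\|R_j\|>2\bar\beta(M)+4\eta$, let $Q_{j+1}$ be the measure
  that the lemma provides for $R_j$, and put
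  \[
  R_{j+1}:=(R_j-Q_{j+1})^+=(P-Q_1-\dots-Q_{j+1})^+.
  \]
  For measures of mass at most one,
  $a(R,Q)^2\le\|R\wedge Q\|\,\|R\vee Q\|\le2\|R\wedge Q\|$.  Each step
  therefore removes mass at least $1/N$, and the procedure stops after at
  most $N$ steps.  Thus $\rho(N)\le2\bar\beta(M)+4\eta$, and it remains
  to note that $4\cdot2^{1/56}<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bayes}]
  \textbf{(a) $\Rightarrow$ (b)} A version of $dP/dP^B(u,y)$ is a
  conditional density of $X_{B^c}$ given $X_B$ w.r.t.\ $P_{B^c}$.  With
  this choice the denominator is $1$ for a.e.\ $y$, and the assertion
  follows from Tonelli's theorem.

  \textbf{(b) $\Rightarrow$ (a)} Setting $P_{X_B\mid y}:=P_B$ on the
  exceptional null set gives condition~4.

  To prove \eqref{eq:post}, denote its numerator by $n(y,S)$.  For
  $S\in\mathcal{X}_B$ and $F\in\mathcal{X}_{B^c}$,
  \[
  P(S\cap F)=\sum_jw_j\int_F\int_Sp\,d(Q_j)_B\,d(Q_j)_{B^c}
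  =\int_Fn(y,S)\,d\Lambda_{B^c}(y).
  \]
  In particular, $n(y,\mathsf{X})$ is the density of $P_{B^c}$ w.r.t.\
  $\Lambda_{B^c}$, and dividing by it gives \eqref{eq:post}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{models}]
  We use two classical facts \citep[Chapters 12 and 13]{kallenberg2002}.
  A continuous real process that starts at $0$ and has independent
  increments is Gaussian, with continuous mean and variance functions.  A
  simple point process that has no fixed atoms and is independent on
  disjoint sets is Poisson.

  \textbf{(a)} Let $K$ be the random measure on $[0,1]$ given by the
  quadratic variation of $Y$ plus the total variation of its finite
  variation part.  The measure $m(A):=\E[K(A)/(1+K([0,1]))]$ is finite
  and atomless.  If $m(A)\to0$, then $K(A)\to0$ and hence $X(A)\to0$ in
  probability.  Thus $X$ is controlled.

  Assume condition 1, and let $Q$ be one of its subordinate product
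  measures.  Under $P^\pi$ we have $x(A)=\sum_{C\in\pi}x(A\cap C)$, where
  each term, as a process indexed by $A$, has the same law as under $P$.
  The following properties therefore hold under every $P^\pi$, and hence
  under $Q$:
  \begin{enumerate}
  \item[(i)] $x(A)\to0$ in probability as $m(A)\to0$,
  \item[(ii)] $t\mapsto x([0,t])$ is a.s.\ uniformly continuous on the
    rationals.
  \end{enumerate}
  So under $Q$, the process $x([0,t])$ has a continuous modification that
  starts at $0$ and has independent increments.  Its law is that of some
  $h(t)+W_{v(t)}$.  For a finite union of intervals $A$, the variable
  $x(A)$ is Gaussian, and its mean is the total increment of $h$ over
  $A$.  By (i), there is $\delta>0$ such that this mean lies in $[-1,1]$
  whenever $m(A)<\delta$.  Finitely many intervals of $m$-measure below
  $\delta$ cover $[0,1]$, so $h$ has bounded variation.  Taking images in
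  condition 1 under the map from $x$ to its path gives the asserted
  domination of the law of $Y$.

  Conversely, suppose that such a mixture $\Gamma$ dominates the law of
  $Y$.  Let $m'$ be a finite measure dominating $m$ and all $|dh_j|$ and
  $dv_j$.  Approximate a Borel set $A$ in $m'$ by finite unions of
  intervals.  The increments of a path over these unions are Cauchy in
  probability under each component of $\Gamma$, and so converge in
  $\Gamma$-probability to a measurable functional $\phi_A$.  Then
  $\phi_A(Y)=X(A)$ a.s., while under each component the family
  $(\phi_A)$ is independent on disjoint windows.  Taking images under
  $(\phi_A)_A$ gives condition~1.

  \textbf{(b)} Poisson laws are product measures, which proves
  sufficiency.  For necessity, the event $\{t\in x\}$ is null under every
  $P^\pi$.  A subordinate product measure thus has no fixed atoms, and
  since it is a law on locally finite sets, it is Poisson with an
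  atomless, locally finite intensity measure.
\end{proof}

\subsection{The product of the marginals}

For finitely many variables, any product reference measure can be
replaced by the product of the marginals \citep[Theorem~3]{kujala2011}.
For an infinite sequence this can fail.  It holds for densities in
$L\log L$, by the standard inequality
$D(P\|\prod_kP_k)\le D(P\|\prod_k\mu_k)$, where $P_k$ is the law of
$X_k$.  The exact requirement is slightly weaker.  The extra iterated
logarithm comes from Poisson tails, as does the growth of the best
constant in Rosenthal's inequality \citep{jsz1985}.

\begin{theorem}\label{orlicz}
  Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing.  The following are
  equivalent:
  \begin{enumerate}
  \item[(a)] Whenever a sequence $X_1,X_2,\dots$ with values in arbitrary
    measurable spaces has a density $p$ w.r.t.\ a product
    $\mu=\prod_k\mu_k$ of probability measures, and
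    $\int p\,\Phi(p)\,d\mu<\infty$, we have $P\ll\prod_kP_k$.
  \item[(b)] $\displaystyle\liminf_{s\to\infty}\Phi(s)\frac{\log\log s}{\log s}>0$.
  \end{enumerate}
  If (b) fails, there is a counterexample to (a) with $X_k\in\{0,1\}$ and
  $P\perp\prod_kP_k$.
\end{theorem}
\begin{proof}
  \textbf{(b) $\Rightarrow$ (a)} Let $p_k:=dP_k/d\mu_k$, $u_k:=p_k-1$,
  $v_k:=\min(u_k,1)$ and $c_k:=\int u_kv_k\,d\mu_k$.  Then $|v_k|\le1$,
  and $u_kv_k=\min(u_k^2,|u_k|)$ bounds both $v_k^2$ and
  $(\sqrt{p_k}-1)^2$.  We show that $\sigma_n:=\sum_{k\le n}c_k$ is
  bounded.  If $\sigma_n\ge1$, put
  \[
  S:=\frac1{2\sqrt{\sigma_n}}\sum_{k\le n}
  \Bigl(v_k(x_k)-\int v_k\,d\mu_k\Bigr),
  \qquad\text{so that}\quad\int S\,dP=\frac{\sqrt{\sigma_n}}2.
  \]
  Under $\mu$, the terms of $S$ are independent, centered and bounded by
  $1$, with total variance at most $1$.  The estimate of
  \citet{bennett1962} gives
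  $\int e^{\lambda S}d\mu\le\exp(e^\lambda-1-\lambda)$ for $\lambda\ge0$.
  Hence $\mu(S>t)\le(e/t)^t$ for $t\ge1$.  By (b), there is $c>0$ with
  $\Phi(t^{t/2})\ge ct$ for all large $t$, and for such $t$,
  \[
  P(S>t)\le P(p>t^{t/2})+t^{t/2}\mu(S>t)
  \le P(\Phi(p)\ge ct)+(e/\sqrt t)^t.
  \]
  The right side is integrable in $t$ and does not depend on $n$.  Thus
  $\sum_kc_k<\infty$, and so $\prod_k\int\sqrt{p_k}\,d\mu_k>0$.

  By the theorem of \citet{kakutani1948}, this implies that the products
  $q_n:=\prod_{k>n}p_k$ converge $\mu$-a.e.\ and in $L^1(\mu)$, and that
  $q_0$ is the density of $\prod_kP_k$.  Moreover,
  \[
  \mu(q_n>0)^{1/2}\ge\int\sqrt{q_n}\,d\mu
  =\prod_{k>n}\int\sqrt{p_k}\,d\mu_k\to1.
  \]
  Since $P\ll\mu$ and each $p_k$ is positive $P$-a.s., we get
  $P(q_0>0)=P(q_n>0)\to1$.  Hence $P\ll\prod_kP_k$.

  \textbf{(a) $\Rightarrow$ (b)} Suppose that (b) fails.  For
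  $n^n\le s<(n+1)^{n+1}$ we have $\log s/\log\log s\sim n$, so
  $\liminf_n\Phi(n^n)/n=0$.  Choose increasing integers $n_j\ge2^{j+1}$
  with $\sum_j\Phi(n_j^{n_j})/n_j<\infty$, and divide the indices into
  blocks of sizes $n_1,n_2,\dots$.  Under $\mu$, let the variables be
  independent, with those of block $j$ equal to $1$ with probability
  $1/n_j$ and to $0$ otherwise.  Let $F_j$ be the event that block $j$
  consists of ones, and put
  \[
  P:=\Bigl(1-\sum_j\frac1{n_j}\Bigr)\mu
  +\sum_j\frac1{n_j}\,\mu(\,\cdot\mid F_j).
  \]
  Almost surely only finitely many $F_j$ occur.  The density $p=dP/d\mu$
  is at most $1$ if none occurs, and at most $n_j^{n_j}$ if $F_j$ is the
  last to occur.  Since $P(F_j)\le2/n_j$,
  \[
  \int p\,\Phi(p)\,d\mu\le\Phi(1)+2\sum_j\Phi(n_j^{n_j})/n_j<\infty.
  \]
  Under $P$, a variable of block $j$ has mean $2/n_j-1/n_j^2$.  The
  probability that block $j$ consists of zeros therefore tends to
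  $e^{-1}$ under $\mu$ and to $e^{-2}$ under $\prod_kP_k$.  By the strong
  law of large numbers, these two measures are mutually singular.  As
  $P\ll\mu$, we conclude that $P\perp\prod_kP_k$.
\end{proof}

\end{document}
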